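# Information flow between complex subsystems without compact support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang's formula for the bulk information flow between two subsystems was derived for compactly supported probability densities, a class that nondegenerate noise leaves at once. We prove the formula, in a form with first derivatives only, when the second moment and the Fisher information are finite after weighting by the logarithm of the source variable. For a bounded source the weight is not needed. The noise may be multiplicative, degenerate or absent, and the density may vanish. Differentiability of the entropies is part of the conclusion. Two examples show that neither the square in the Fisher information nor the logarithm can be replaced by a function of smaller order. We also obtain a converse to the principle of nil causality, and the exact error of the Gaussian formula for linear non-Gaussian subsystems.

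## I. INTRODUCTION

Ocean basins, brain regions and market sectors are groups of many variables, and one often wants a single number for the influence of one group on another. The Liang–Kleeman information flow supplies such a number. One freezes the source for a short time and records how the entropy rate of the target changes. In practice this rate is evaluated through a closed formula. For which probability distributions does the formula give the rate?

The theory began with two-dimensional deterministic systems [2], and was extended to stochastic and multivariate systems in [3, 4]. Majda and Harlim [5] made an early study of subspaces. Liang [1, Theorem II.1] obtained the formula for two mutually coupled subsystems of a larger system, assuming a compactly supported probability density function (pdf) and, tacitly, enough smoothness to expand its logarithm. This excludes Gaussian distributions, and every system with nondegenerate noise at every positive time.

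Later work has widened the setting. Pires, Docquier and Vannitsem [6], Huang, Liang and Navarra [7], and Yang and Cheng [9] develop representations and estimators, assuming enough regularity for the calculation. Huang and Liang [8] reach Hilbert spaces. Their Assumption 4 postulates that the entropies are differentiable and that differentiation commutes with integration, and their transport result requires an exponentially integrable score (logarithmic gradient of the pdf). Rigorous entropy identities under weak hypotheses are known for the full state of a diffusion [10–12]. The information flow, however, involves a cross entropy between two marginals, in general non-Markovian, whose ratio can be unbounded.

In this paper we prove that, for coefficients with the usual bounds, the formula holds whenever

$$E\big[(1+|\mathbf x|+|\nabla\log\rho|)^2\log(e+|X|)\big]<\infty, \tag{1}$$

where $\rho$ is the pdf of the state $\mathbf x$ and $X$ is the source. For compactly supported pdfs this means finite Fisher information, and we show that no lower order of integrability suffices. For unbounded sources we show that the logarithm is needed. If the support hypothesis of [1] is simply deleted, the statement is false, even for a smooth pdf with finite Fisher information and all moments finite.

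Section II gives the setting and derives the formula. Section III treats linear subsystems, Section IV tests the sharpness of (1), and Section V is a summary.

## II. INFORMATION FLOW BETWEEN TWO SUBSYSTEMS WITH FINITE FISHER INFORMATION

We study the Itô system

$$d\mathbf x=F(\mathbf x,t)\,dt+b(\mathbf x,t)\,d\mathbf w,\qquad \mathbf x=(a,y,z)\in\mathbb R^r\times\mathbb R^d\times\mathbb R^{n-r-d}. \tag{2}$$

Here $a$ is the source subsystem $A$, $y$ is the target subsystem $B$, and $z$ collects the other components, if any. Let $F_B$ be the $y$-block of $F$, and $g$ the $yy$-block of $bb^T$. The flow is evaluated at time $0$, when the state is $(X,Y,Z)$ with pdf $\rho$. Put $R=1+|\mathbf x|+|\nabla\log\rho|$. We assume:

**(H1)** $F$, $b$ and their $\mathbf x$-derivatives of orders one and two are continuous. On bounded time intervals, $b$ and these derivatives are bounded.

**(H2)** $\rho\in W^{1,1}(\mathbb R^n)$ and $E[R^2\log(e+|X|)]<\infty$.

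Let $\mu$ be the law of $X$ and $\rho_B$ the pdf of $Y$. Let $f$ be the pdf of $(Y,Z)$ and $f^a$ its conditional pdf given $X=a$.

The *frozen system* consists of the equations for $(y,z)$, with $a$ held as a parameter. Write $(Y_t,Z_t)$ for its solution, and $\Pi^a\phi$ for the distribution of $Y_t$ when the initial density is $\phi$. Set

$$p^a=\Pi^af^a,\qquad q^a=\Pi^af,$$

with $t$ suppressed. We run the frozen system with parameter $X$ under two measures. Under $P$ the initial state has pdf $\rho$. Under $Q$ the variables $X\sim\mu$ and $(Y,Z)\sim f$ are independent. Then $P\ll Q$, and $E$ means $E_P$.

Let $H_B(t)$ be the entropy of the target in (2). The definition in [1] reads

$$H_{B\setminus A}(t)=-G(t),\quad G(t)=E\log q^X(Y_t),\qquad T_{A\to B}=\lim_{\tau\downarrow0}\frac{H_B(\tau)-H_{B\setminus A}(\tau)}{\tau}. \tag{3}$$

In [7, 8] the logarithm is evaluated along the unfrozen trajectory instead. The two conventions agree formally to first order, but that one can be infinite for smooth compactly supported pdfs. For $\dot a=1$, $\dot y=a$ it gives $-E\log\rho_B(Y-\tau^2/2)$. We therefore keep to (3).

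To differentiate $G$, we smooth the densities over a length $\epsilon\sqrt\tau$, differentiate the smoothed functional, and show that the smoothing costs $O(\epsilon^2\tau)+o(\tau)$.

Throughout, $0<\epsilon<1$ is fixed, $\tau$ is small depending on $\epsilon$, and estimates are uniform in $0\le t\le\tau$. Positive constants $C,c$ depend only on the system and on $\rho$, while $C_\epsilon$ may also depend on $\epsilon$. For a density $\phi$ and a Borel set $D\subset\mathbb R^r$ we write

$$\iota(\phi)=\phi|\nabla\log\phi|^2,\qquad f_D=\int_D\rho\,da,\qquad q_D^a=\Pi^af_D\le q^a,\qquad m(D)=E[R^2;X\in D].$$

The symbols $E_w,P_w$ refer to the noise alone, with the starting point fixed.

**Step 1. Transport of the score.** Let $J_t$ be the Jacobian of $(y,z)\mapsto(Y_t,Z_t)$. We use the following standard consequences of (H1) [13, Secs. 2.5 and 2.8]. The solution is twice continuously differentiable in its starting point in every $L^k$, and $J_t$ is invertible. The process $U_t=(J_t,J_t^{-1},\nabla J_t^{-1})$ solves the equations given by formal differentiation and Itô's formula. Finally,

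$$\Gamma=1+|U_t|+\sup_{u\le t}\Big|\int_0^ub\,d\mathbf w\Big|$$

has moments of all orders, bounded uniformly in $(a,y,z)$ on bounded time intervals.

The coefficients of the equations for $U$ are bounded until $|U_t-U_0|$ reaches $1$. The exponential martingale inequality thus gives a constant $\Gamma_*$ with

$$P_w(\Gamma>\Gamma_*)\le Ce^{-c/\tau}. \tag{4}$$

Start the frozen system from a pdf $\phi\in W^{1,1}$, and let $E_\phi$ be the corresponding expectation. For $\psi\in C_b^1$ we have $(\nabla\psi)(Y_t,Z_t)=J_t^{-T}\nabla[\psi(Y_t,Z_t)]$. The usual integration by parts in the starting point gives

$$E_\phi\nabla_y\psi(Y_t,Z_t)=-E_\phi[\psi(Y_t,Z_t)S_t], \tag{5}$$

where $S_t$ is the $y$-block of $J_t^{-T}\nabla\log\phi+\operatorname{div}J_t^{-T}$.

Put $V_t=F_B-\frac12\nabla_y\cdot g-\frac12gS_t$, with the coefficients evaluated along the trajectory. By (5), $\Pi^a\phi$ has a $W^{1,1}$ density. Using (5) also on the second-order term of Itô's formula, we get

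$$\nabla\log\Pi^a\phi=E_\phi[S_t\,|\,Y_t=\cdot\,],\qquad \partial_t\Pi^a\phi+\nabla\cdot\big(E_\phi[V_t\,|\,Y_t=\cdot\,]\,\Pi^a\phi\big)=0, \tag{6}$$

the latter in the sense of distributions. In terms of the starting point,

$$|S_t|\le C\Gamma(1+|\nabla\log\phi|),\qquad |V_t|\le C\Gamma(1+|\mathbf x|+|\nabla\log\phi|). \tag{7}$$

We write $S^P,V^P$ for the choice $\phi=f^X$, and $S^Q,V^Q$ for $\phi=f$. The score of $f_D$ is a conditional expectation of $\nabla_{y,z}\log\rho$. Hence Jensen's inequality, (6) and (7) give

$$\int\big(f_D+\iota(f_D)\big)\le m(D),\qquad \int\iota(q^a)\le C,\qquad \int_D\mu(da)\int\iota(p^a)\le Cm(D). \tag{8}$$

**Step 2. Smoothing.** Let $\eta$ be independent of everything else, with pdf $K\propto e^{-|y|}$ on $\mathbb R^d$, and let $K_\lambda$ be the pdf of $\lambda\eta$. For any density $\phi$, the function $\log(\phi*K_\lambda)$ is $1/\lambda$-Lipschitz. Put

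$$\ell=\epsilon\sqrt\tau,\qquad \hat\phi=\phi*K_\ell,\qquad \hat Y=Y_t+\ell\eta,\qquad D_0=\{|a|\le\tau^{-1/2}\}.$$

A prime on $P$ or $E$ means restriction to the event $X\in D_0$.

We first show that there is $\theta>0$ such that

$$Ee^{2\theta|L|}\le C\quad\text{for }L=\log q^X(Y_t),\ \ \log\hat q^X(\hat Y),\ \ \log\hat q^X(Y_t). \tag{9}$$

Let $\theta_0=1/(n+2)$. A pdf $\phi$ in dimension at most $n$ satisfies $\int\phi^{1+\theta_0}\le C(1+\int|\nabla\phi|)$ by the Gagliardo–Nirenberg inequality. It also satisfies $\phi(u)^{1-\theta_0}\le(1+|u|)\phi(u)+(1+|u|)^{-n-1}$. Therefore $\log p^X(Y_t)$, $\log f^X(Y,Z)$ and $\log f(Y,Z)$ have bounded exponential moments of order $\theta_0$.

Next, $E[(q^X/p^X)(Y_t)]\le1$, and by the Jensen and Cauchy–Schwarz inequalities,

$$E\big[(p^X/q^X)^{\theta_0/2}(Y_t)\big]\le E\big[(f^X/f)^{\theta_0/2}(Y,Z)\big]\le C.$$

Writing $\log q=\log p-\log(p/q)$ proves the first case of (9). The same argument with hats proves the second. The third variable differs from the second by at most $|\eta|$, so its case follows after decreasing $\theta$.

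By (9) and (H2),

$$E[|\log q^X(Y_t)|;X\notin D_0]\le\theta^{-1}\log(1/\tau)P(X\notin D_0)+C\tau^2=o(\tau).$$

Consequently

$$G(t)=\hat G(t)+E'\log\beta+o(\tau),\qquad \hat G(t)=E'\log\hat q^X(\hat Y),\qquad \beta=\frac{q^X(Y_t)}{\hat q^X(\hat Y)}. \tag{10}$$

**Step 3. Comparison of frozen parameters.** Let $Y_t^a,Y_t^{a'}$ have the same starting point and noise, with parameters $a,a'\in D_0$. We claim that for every $y'$,

$$E_w[\Gamma^2K_\lambda(y'-Y_t^a)]\le C_\epsilon E_wK_\lambda(y'-Y_t^{a'}) \tag{11}$$

in each of two cases:

- (i) $\lambda=\ell$;
- (ii) $\lambda=\delta\ell$, with $\tau^{1/4}\le\delta\le1$ and $|a-a'|\le\delta^3$.

Let $\bar y$ be the target component of the noise-free solution with parameter $0$. By Gronwall's inequality and the boundedness of $b$, the variable $|Y_t^a-\bar y|/\sqrt\tau$ has uniformly Gaussian tails. Thus

$$E_w\Big[\Big(\frac{K_\lambda(y'-Y_t^a)}{K_\lambda(y'-\bar y)}\Big)^{\pm2}\Big]\le e^{C\tau/\lambda^2}, \tag{12}$$

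and likewise for $a'$. Case (i) follows by the Cauchy–Schwarz and Jensen inequalities.

In case (ii) we have $\lambda\le\delta^3$. Until the two solutions are $\lambda$ apart, the drift and noise coefficients of their difference are at most $C\delta^3$. The drift contributes less than $\lambda/2$. By the exponential martingale inequality and (4), the event $\mathcal N=\{|Y_t^a-Y_t^{a'}|>\lambda\text{ or }\Gamma>\Gamma_*\}$ has probability at most $C\exp(-c\epsilon^2\delta^{-4})$.

Off $\mathcal N$, the integrand on the left of (11) is at most $e\Gamma_*^2K_\lambda(y'-Y_t^{a'})$. By Hölder's inequality and (12), the contribution of $\mathcal N$ is at most

$$C\exp(C\epsilon^{-2}\delta^{-2}-c\epsilon^2\delta^{-4})\,E_wK_\lambda(y'-Y_t^{a'}).$$

The prefactor is bounded in $\delta$, which proves (11).

Call $(D,\lambda,a_0)$ *admissible* if $D\subset D_0$, $\mu(D)>0$, and one of the following holds: $\lambda=\ell$ and $a_0=0$; or $\lambda=\delta\ell$ as in (ii), $\operatorname{diam}D\le\delta^3$ and $a_0\in D$. Integrating (11) over starting points, and using (6) and (7), we obtain for $a\in D$

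$$\begin{aligned}
&C_\epsilon^{-1}\le\frac{(\Pi^a\phi)*K_\lambda}{(\Pi^{a_0}\phi)*K_\lambda}\le C_\epsilon,\qquad
\int_Dp^a*K_\lambda\,\mu(da)\le C_\epsilon\,q_D^{a_0}*K_\lambda,\\
&\iota(\Pi^a\phi)*K_\lambda\le C_\epsilon\,\big(\Pi^{a_0}(\phi+\iota(\phi))\big)*K_\lambda .
\end{aligned} \tag{13}$$

**Step 4. The rate of the smoothed functional.** Fix $a$ and an initial pdf $\phi\in W^{1,1}$, and let $t\le\tau\to0$. We claim that if $\xi\to\xi_0(Y,Z)$ in $L^1$, then $E_\phi[\xi|\hat Y]\to E_\phi[\xi_0|Y]$ in $L^1$.

Conditional expectation is a linear contraction, so it suffices to treat $\xi=\xi_0\in C_c^\infty$ with $\xi_0\ge0$. The densities $k=(\Pi^a\phi)*K_\ell$ and $k'=(\Pi^a(\xi_0\phi))*K_\ell$ are bounded in $W^{1,1}$ by Step 1. As finite measures they converge weakly to the initial marginals $k_0,k_0'$. By tightness and Rellich's theorem they converge in $L^1$. With the bounded function $\gamma=k_0'/k_0$,

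$$E_\phi\big|E_\phi[\xi_0|\hat Y]-\gamma(\hat Y)\big|=\int|k'-\gamma k|\to0.$$

Also $\gamma(\hat Y)\to\gamma(Y)$ in $L^1$. To see this, approximate $\gamma$ in $L^1(k_0)$ by bounded continuous functions, and use $k\to k_0$ in $L^1$. The claim follows.

Write $\langle\xi\rangle_P=E_P[\xi|X,\hat Y]$ and $\langle\xi\rangle_Q=E_Q[\xi|X,\hat Y]$. Let $\vartheta(u)=u^4/(1+u^2)$. This function is convex, and lies between $\frac12\min(u^2,u^4)$ and $\min(u^2,u^4)$.

Given $X$, the claim applies under each measure to its own $S_t$, $V_t$, $|S_t|^2$ and $\ell^{-2}\vartheta(\ell|S_t|)$, the last having limit $0$. Since $P\ll Q$, all the resulting conditional expectations converge in $P$-probability.

We also need uniform integrability under $P'$. For $\langle|S^P|^2+|V^P|^2\rangle_P$ it follows from (7). For the $Q$-averages, put $\zeta=1+|y|^2+|z|^2+|\nabla\log f|^2$. By (7) and (11), on $\{X\in D_0\}$,

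$$\langle|S^Q|^2+|V^Q|^2\rangle_Q\le C_\epsilon\big(|X|^2+\bar\zeta(\hat Y)\big),\qquad \bar\zeta=\frac{(\Pi^0(\zeta f))*K_\ell}{\hat q^0}.$$

The functions $\bar\zeta$ are conditional expectations of the fixed integrable variable $\zeta$, so they are uniformly integrable under $\hat q^0$. By (13), the $P'$-density of $\hat Y$ is at most $C_\epsilon\hat q^0$. This gives the required uniform integrability.

By Vitali's theorem, the four vectors

$$s_P=\langle S^P\rangle_P,\quad v_P=\langle V^P\rangle_P,\quad s_Q=\langle S^Q\rangle_Q,\quad v_Q=\langle V^Q\rangle_Q,$$

multiplied by $1_{D_0}(X)$, converge in $L^2(P)$. Moreover

$$\begin{aligned}
&E'\big[\langle|S^P|^2\rangle_P+\langle|S^Q|^2\rangle_Q\big]\le2ER^2+o(1),\\
&E'\big[\langle\vartheta(\ell|S^P|)\rangle_P+\langle\vartheta(\ell|S^Q|)\rangle_Q\big]=o(\tau).
\end{aligned} \tag{14}$$

For fixed $a$, convolve (6) with $K_\ell$. The functions $\hat p,\hat q$ are positive and locally Lipschitz in $(t,y)$, with scores $s_P,s_Q$ and velocities $v_P,v_Q$. Therefore

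$$\partial_t(\hat p\log\hat q)+\nabla\cdot(\hat p\,v_P\log\hat q+\hat p\,v_Q)=\hat p\,[v_P\cdot s_Q+v_Q\cdot(s_P-s_Q)].$$

For $\mu$-almost every $a\in D_0$ the field under the divergence is integrable in $(t,y)$, by the $L^2$ bounds and because $|\log\hat q|$ grows at most linearly. That term thus integrates to zero. Integrating over $y$, $t\in[0,\tau]$ and $a\in D_0$, and inserting the $L^2$ limits, we find

$$\frac{\hat G(\tau)-\hat G(0)}\tau\to\Lambda:=E[V_0^P\cdot\nabla\log\rho_B(Y)]+E[v(X,Y)\cdot\nabla_y\log\rho(X|Y)]. \tag{15}$$

Here $\rho(a|y)$ is the conditional pdf of the source given the target, $V_0^P=F_B-\nabla_y\cdot(g\rho)/(2\rho)$, and

$$v(a,y)=\frac{j(a,y)}{\rho_B(y)},\qquad j(a,y)=\int\Big[F_Bf-\tfrac12\nabla_y\cdot(gf)\Big]dz. \tag{16}$$

**Step 5. The cost of smoothing.** Every log-concave probability measure on $\mathbb R^d$ satisfies a Poincaré inequality [14]. So $\operatorname{Var}_\kappa\varphi\le C\lambda^2\int|\nabla\varphi|^2d\kappa$ for any translate $\kappa$ of the law of $\lambda\eta$.

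For a function $\beta\ge0$ with $\kappa$-mean one, put

$$\sigma=\lambda|\nabla\log\beta|,\quad \mathcal I_\beta=\int\beta\sigma^2d\kappa,\quad \Theta_\beta=\int\beta\vartheta(\sigma)d\kappa,\quad \omega_\beta=|\sqrt\beta-1|,\quad \chi_\beta=\min(\omega_\beta,\omega_\beta^2).$$

Then $\Theta_\beta\le\mathcal I_\beta$, and

$$\int\omega_\beta^2\,d\kappa\le C\mathcal I_\beta,\qquad \int\chi_\beta^2\,d\kappa\le C\Theta_\beta. \tag{17}$$

The first bound follows from $\int\omega_\beta^2d\kappa\le2\operatorname{Var}_\kappa\sqrt\beta$. The second is in the spirit of the Orlicz–Poincaré inequalities of [15]. Since $\beta\min(\omega_\beta^4,1)\le4\chi_\beta^2$, for any $0<\gamma<1$ we have

$$\lambda^2|\nabla\chi_\beta|^2\le\min(\omega_\beta^2,1)\beta\sigma^2\le4\gamma\chi_\beta^2+2\beta\vartheta(\sigma)/\gamma.$$

Also $\int\chi_\beta\,d\kappa\le C\mathcal I_\beta$. The Poincaré inequality with $\gamma$ small therefore gives $\int\chi_\beta^2d\kappa\le C(\mathcal I_\beta^2+\Theta_\beta)$. If $\Theta_\beta\le1$, we conclude by $\mathcal I_\beta\le2\Theta_\beta+\sqrt{2\Theta_\beta}$. If $\Theta_\beta>1$, we conclude by $\int\chi_\beta^2d\kappa\le2$.

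Let $\alpha$ be a second such function and $\mathcal E=\{\beta\notin[\frac14,4]\}$. The following bounds are elementary:

- everywhere, $\alpha\le4+4\chi_\alpha^2$;
- on $\mathcal E$, $\chi_\beta\ge\frac14$ and $|\beta-1|\le3\omega_\beta^2$;
- off $\mathcal E$, $|\alpha\log\beta-\beta+1|\le C(\omega_\alpha^2+\omega_\beta^2)$.

As $\int(\beta-1)d\kappa=0$, (17) gives

$$\int_{\mathcal E}\alpha\,d\kappa\le C(\Theta_\alpha+\Theta_\beta),\qquad
\Big|\int\alpha\log\beta\,d\kappa\Big|\le C(\mathcal I_\alpha+\mathcal I_\beta)+\int_{\mathcal E}\alpha|\log\beta|\,d\kappa. \tag{18}$$

Given $X=a$ and $Y_t+\lambda\eta=y'$, the $P$-law of $Y_t$ is $\alpha\kappa$, with $\kappa$ centered at $y'$ and $\alpha=p^a/(p^a*K_\lambda)(y')$. Take $\lambda=\ell$ and $\beta=q^a/\hat q^a(y')$, which is the $\beta$ of (10). Then (6), Jensen's inequality, (14) and (18) yield

$$P'(\mathcal E)=o(\tau),\qquad |E'\log\beta|\le C\epsilon^2\tau+o(\tau)+E'[|\log\beta|;\mathcal E]. \tag{19}$$

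We record a local version. Let $(D,\lambda,a_0)$ be admissible, let $\mathcal S\subset\mathbb R^d$ be Borel, and put $Y'=Y_t+\lambda\eta$. The first inequality of (18), with (8) and (13), gives

$$\begin{aligned}
&P\Big(X\in D,\ Y'\in\mathcal S,\ (\Pi^X\phi)(Y_t)<\tfrac14\big((\Pi^X\phi)*K_\lambda\big)(Y')\Big)\\
&\qquad\le C_\epsilon\lambda^2\Big[m(D)+\sup_{\mathcal S}\frac{q_D^{a_0}*K_\lambda}{(\Pi^{a_0}\phi)*K_\lambda}\int\big(\phi+\iota(\phi)\big)\Big].
\end{aligned} \tag{20}$$

An event determined by $(X,Y_t)$ loses only a fixed factor of its probability when intersected with $\{|\eta|\le1\}$. On that set, a density smoothed at scale $\lambda$ or larger changes by at most a factor $e$ between $Y_t$ and $Y'$. Hence (20) with $\phi=f_D$ implies

$$P\big(X\in D,\ q_D^X(Y_t)<e^{-3}(q_D^X*K_\lambda)(Y_t)\big)\le C_\epsilon\lambda^2m(D). \tag{21}$$

**Step 6. Large values of the logarithm.** It remains to bound the last term of (19). Let $\beta_0=q^X(Y_t)/\hat q^X(Y_t)$. We show that for all $h$ above a threshold depending on $\epsilon$,

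$$P'(|\log\beta_0|>h)\le C_\epsilon\tau\,\Omega(h),\qquad \Omega(h)=e^{-ch}+m(\{|a|>e^{ch}\}). \tag{22}$$

Note that $\Omega$ is integrable on $(0,\infty)$ because of the logarithmic weight in (H2).

Put $\delta=e^{-c_1h}$ with $c_1=\min(\theta/8,1/(4n+1))$. If $\delta<\tau^{1/4}$, then (9) bounds the probability by $Ce^{-\theta h}\le C\tau e^{-\theta h/2}$. So let $\delta\ge\tau^{1/4}$, and write $\check\phi=\phi*K_{\delta\ell}$. In events below, densities have parameter $X$ and argument $Y_t$. We first discard two events.

*The event $p>\hat p/\delta$.* Tile $\mathbb R^d$ by cubes of side $\ell$. On a cube where $p$ has mean $\bar p$, we have $\hat p\ge c\bar p$. So the set $\{p>\hat p/\delta\}$ fills at most a fraction $C\delta$ of the cube, and on this set $\sqrt p$ is at least twice its own mean over the cube. Apply Hölder's inequality and the Sobolev–Poincaré inequality with exponent $2+2/d$ to $\sqrt p$. The $p$-mass of the set is then at most $C\delta^{1/(d+1)}\ell^2\int_{\rm cube}\iota(p)$. By (8), the event has probability at most $C\tau\delta^{1/(d+1)}$.

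*The event $p\le\hat p/\delta$, $(\sqrt q-\sqrt{\check q})^2\ge\sqrt\delta\,\hat q$.* If $\log W$ is $1/(2\lambda)$-Lipschitz, convexity and integration along segments give

$$\int W\big(\sqrt\phi-\sqrt{\phi*K_\lambda}\big)^2\le E\int W\big(\sqrt\phi-\sqrt{\phi(\cdot-\lambda\eta)}\big)^2\le C\lambda^2\int W\iota(\phi). \tag{23}$$

Take $W=\hat p/\hat q$ and $\lambda=\delta\ell$, which is allowed for $\delta\le\frac14$. Since $W\le CW*K_\ell$, (13) gives $\int_{D_0}\mu(da)\int W\iota(q)\le C_\epsilon$. The $P'$-probability of the event is thus at most $C_\epsilon\delta^{-3/2}(\delta\ell)^2\le C_\epsilon\tau\sqrt\delta$.

Outside these two events, $|\sqrt q-\sqrt{\check q}|<\delta^{1/4}\sqrt{\hat q}$. As $\check q\le\delta^{-d}\hat q$, we get $q\le4\delta^{-d}\hat q\le e^h\hat q$. So on what remains of $\{|\log\beta_0|>h\}$,

$$q<e^{-h}\hat q,\qquad \check q\le4\sqrt\delta\,\hat q. \tag{24}$$

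We estimate the probability of (24) separately for near and far sources.

*Sources with $|X|\le1/\delta$.* Partition this ball into at most $C\delta^{-4r}$ cells $D$ of diameter at most $\delta^3$. Drop the $\mu$-null cells and pick a point $a_0$ in each of the others. The events (21) with $\lambda=\delta\ell$ have total probability at most $C_\epsilon\tau\delta^2$. Off them, (24) implies $\check q_D\le e^3q_D\le e^{3-h}\hat q$ for the cell containing $X$.

Intersect with $\{|\eta|\le1\}$, and change the parameter to $a_0$ by (11). For large $h$, the point $Y_t+\delta\ell\eta$ then lies in

$$\mathcal S_D=\{\check q^{a_0}\le\tfrac14\hat q^{a_0},\ \ \check q_D^{a_0}\le C_\epsilon e^{-h}\hat q^{a_0}\}.$$

By (13), and then by (8) and (23) with $W=1$ at both scales,

$$P(X\in D,\ Y_t+\delta\ell\eta\in\mathcal S_D)\le C_\epsilon\int_{\mathcal S_D}\check q_D^{a_0}\le C_\epsilon e^{-h}\int\Big(\sqrt{\hat q^{a_0}}-\sqrt{\check q^{a_0}}\Big)^2\le C_\epsilon e^{-h}\tau.$$

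Since $e^{-h}\le\delta^{4n+1}$, the sum over the cells is at most $C_\epsilon\tau\delta$.

*Sources in $D=D_0\cap\{|a|>1/\delta\}$.* The event (21) with $\lambda=\ell$ has probability at most $C_\epsilon\tau m(D)$. Off it, (24) implies $\hat q_D\le e^{3-h}\hat q$. If also $|\eta|\le1$, then $\beta<\frac14$ and $\hat Y\in\mathcal S=\{\hat q_D^0\le C_\epsilon e^{-h}\hat q^0\}$. By (20) with $\phi=f$, this has probability at most $C_\epsilon\tau[m(D)+e^{-h}]$. This completes the proof of (22).

To pass from $\beta_0$ to $\beta$, let $\Xi=\log\hat q^X(\hat Y)-\log\hat q^X(Y_t)=\log\beta_0-\log\beta$. Fix $X$, $Y_t$ and the direction of $\eta$. Then $\Xi$ is a $1$-Lipschitz function of $u=|\eta|$ that vanishes at $0$. So $|\Xi(u)|>h$ forces $u>h$ and $|\Xi(u-h/2)|>h/2$. The pdf of $u$ is proportional to $u^{d-1}e^{-u}$. Hence, for large $h$,

$$\begin{aligned}
P'(|\Xi|>h)&\le2^{d-1}e^{-h/2}P'(|\Xi|>h/2)\\
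&\le2^{d-1}e^{-h/2}\big[P'(\mathcal E)+P'(|\log\beta_0|>h/4)\big]\le C_\epsilon\tau e^{-h/2}.
\end{aligned}$$

Thus $P'(|\log\beta|>2h)\le C_\epsilon\tau\Omega(h)$, and for large $h_0$,

$$E'[|\log\beta|;\mathcal E]\le2h_0P'(\mathcal E)+C_\epsilon\tau\int_{h_0}^\infty\Omega(h)\,dh.$$

Let $\tau\to0$ and then $h_0\to\infty$. By the first part of (19), the left side is $o(\tau)$.

**Step 7. The two entropy rates.** Combining (10), (15) and (19), we have

$$\limsup_{\tau\downarrow0}\Big|\frac{G(\tau)-G(0)}\tau-\Lambda\Big|\le C\epsilon^2.$$

Neither $C$ nor $\Lambda$ depends on $\epsilon$, so $dH_{B\setminus A}/dt=-\Lambda$ at $t=0^+$.

For $H_B$, adjoin an independent Gaussian coordinate that is constant in time and does not enter the coefficients. Take it as the source, and count $a$ among the other components. The hypotheses still hold, $G$ becomes $-H_B$, and the second term in (15) vanishes. Hence $dH_B/dt=-E[V_0^P\cdot\nabla\log\rho_B(Y)]$. Subtracting the two rates leaves $E[v\cdot\nabla_y\log\rho(X|Y)]$.

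Finally, suppose that $j(a,\cdot)\in W^{1,1}_{\rm loc}$ for $\mu$-almost every $a$, and that $E|\rho_B^{-1}\partial_{y_i}j_i|<\infty$ for each $i$. At $t=0$ put $u_\gamma=p^a/(\rho_B+\gamma)$, with $\gamma>0$. Then

$$|j|\big(u_\gamma+|\nabla u_\gamma|\big)\le p^a|v|\big(1+|\nabla\log p^a|+|\nabla\log\rho_B|\big),$$

which is integrable against $\mu(da)\,dy$. Integrating by parts on almost every coordinate line, we get $\iint j\cdot\nabla u_\gamma=-\iint u_\gamma\nabla_y\cdot j$. Dominated convergence allows $\gamma\to0$ on both sides. We have proved the following.

**Theorem II.1.** *Assume (H1) and (H2). Then $H_B$ and $H_{B\setminus A}$ are finite for small $t$ and right differentiable at $0$. With $v$ as in (16),*

$$T_{A\to B}=E\big[v(X,Y)\cdot\nabla_y\log\rho(X|Y)\big], \tag{25}$$

*and both factors are square integrable. If in addition $j(a,\cdot)\in W^{1,1}_{\rm loc}$ for $\mu$-almost every $a$ and $E|\rho_B^{-1}\partial_{y_i}j_i|<\infty$ for each $i$, then*

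$$T_{A\to B}=-E\Big[\frac1{\rho_B}\,\nabla_y\cdot\int\Big(F_Bf-\tfrac12\nabla_y\cdot(gf)\Big)dz\Big]. \tag{26}$$

*The statement for $T_{B\to A}$ follows by exchanging the two subsystems.*

Equation (26) is the formula of [1, Theorem II.1], and for $n=2$ it is that of [3]. A compactly supported $C^2$ pdf meets all the conditions on $\rho$, because $|\nabla\rho|^2\le2\|\nabla^2\rho\|_\infty\rho$ and $\partial_{y_i}j_i$ is bounded on the support. If the original and frozen trajectories stay in a bounded set for a short time, any $C^2$ coefficients can be cut off to satisfy (H1). So the compactly supported case is recovered for $C^2$ data. The pairing of a velocity with a conditional score in (25) resembles the thermodynamic information flow of [16], but here the velocity belongs to the frozen system.

If $E[R^2\log(e+|\mathbf x|)]<\infty$ initially, the same holds at all later times. This follows from (6) and (7) with the whole state as target, together with $1+|\mathbf x_t|\le C\Gamma(1+|\mathbf x_0|)$. One condition on the initial pdf then gives (25) at every time, for every pair of subsystems.

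The principle of nil causality [1, Theorem II.2] carries over, and it has a converse.

**Theorem II.2.** *Under (H1), $T_{A\to B}=0$ for every $\rho$ satisfying (H2) if and only if $F_B(\cdot,0)$ and $g(\cdot,0)$ do not depend on $a$.*

*Proof.* If they do not depend on $a$, then $v$ is a function of $y$. Since $E[\nabla_y\log\rho(X|Y)\,|\,Y]=0$, (25) vanishes.

Conversely, let $f,\nu_0,\nu_1$ be smooth compactly supported pdfs, and let $\psi(y)$ be smooth with values in $(0,1)$. For $\rho=f(y,z)[\nu_0(a)+\psi(y)(\nu_1(a)-\nu_0(a))]$, (25) becomes

$$T_{A\to B}=\int(\nu_1-\nu_0)\,f\,\big[F_B\cdot\nabla\psi+\tfrac12g:\nabla^2\psi\big]\,d\mathbf x.$$

If this always vanishes, the bracket does not depend on $a$. The gradient and Hessian of $\psi$ at a point are arbitrary, so neither $F_B$ nor $g$ depends on $a$. ∎

## III. INFORMATION FLOW BETWEEN LINEAR NON-GAUSSIAN SUBSYSTEMS

Linear models underlie the most widely used estimators. Suppose that $g$ is constant and that $F_B$ is affine, with $M$ the coefficient matrix of $a$. Then $v-Ma$ is a function of $y$, and does not contribute to (25). The $y$-score of the joint pdf of $(X,Y)$ has mean zero given $X$. Hence

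$$T_{A\to B}=-E\big[M\,E[X|Y]\cdot\nabla\log\rho_B(Y)\big].$$

For smooth densities this is equivalent to the regression formulas used in [6, 9].

Let $\Sigma_B=\operatorname{Cov}Y$ and $\Sigma_{AB}=\operatorname{Cov}(X,Y)$. Separate the nonlinear parts of the regression and of the score:

$$e_1=E[X|Y]-EX-\Sigma_{AB}\Sigma_B^{-1}(Y-EY),\qquad e_2=\nabla\log\rho_B(Y)+\Sigma_B^{-1}(Y-EY).$$

The score has mean zero and satisfies $E[(Y-EY)(\nabla\log\rho_B)^T]=-I$. So $E[e_2e_2^T]=\mathcal J_B-\Sigma_B^{-1}$, where $\mathcal J_B$ is the Fisher information matrix of $Y$. Also, $e_1$ is orthogonal to all affine functions of $Y$. Substitution gives the next result.

**Theorem III.1.** *Assume (H1) and (H2), with $F_B$ affine and $g$ constant. Then*

$$T_{A\to B}=\operatorname{tr}(M\Sigma_{AB}\Sigma_B^{-1})-E[Me_1\cdot e_2], \tag{27}$$

*and the last term is at most $\big[E|Me_1|^2\,\operatorname{tr}(\mathcal J_B-\Sigma_B^{-1})\big]^{1/2}$ in absolute value.*

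The trace is the Gaussian formula of [1, Theorem III.1], and it is the quantity targeted by the maximum likelihood estimator given there. It is exact if the target alone is Gaussian, or if the regression of the source on the target is linear. In general the error is bounded by the product of the two departures.

## IV. VALIDATION OF THE HYPOTHESES

Both the square and the logarithm in (H2) can be tested on one three-dimensional system,

$$da=0,\qquad dy=b_0(a-z)\,dw,\qquad dz=0. \tag{28}$$

Here $b_0$ is smooth, equals $1$ on $[-\frac14,\frac14]$, and vanishes outside $[-\frac12,\frac12]$. Condition (H1) holds, and the frozen and original trajectories coincide.

Let $\xi,\xi'$ be independent, with a smooth pdf supported in $[-\frac18,\frac18]$. Let $\varphi$ be a smooth pdf supported in $[1,2]$. Given scales $s_0=1$, $s_k\le s_{k-1}/4$ and weights $\pi_k$, put

$$\varphi_k(y)=s_k^{-1}\varphi(y/s_k),\qquad \rho_B=\sum_{k\ge0}\pi_k\varphi_k,\qquad \pi_0=1-\sum_{k\ge1}\pi_k.$$

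The pieces have disjoint supports, and $\rho_B=0$ for $y\le0$. With $\mathcal G_\tau$ the $N(0,\tau)$ density,

$$\int_{y<0}\varphi_k*\mathcal G_\tau\ge c_0:=\int_{y<-2}\mathcal G_1\qquad\text{when }\tau=s_k^2. \tag{29}$$

Write $\Delta(\tau)=H_B(\tau)-H_{B\setminus A}(\tau)$.

### A. Compactly supported density

Let $\Phi\ge0$ be nondecreasing with $\Phi(u)=o(u^2)$ at infinity. Take $X=I+\xi$ and $Z=\xi'$, where $I$ is uniform on $\{0,1\}$, and let $I,\xi,\xi',Y$ be independent. Since $X$ and $Y$ are independent, the integrand in (25) is zero.

On the $k$th piece $R\le R_1/s_k$, where $R_1\ge1$ is square integrable and its law does not depend on $k$. By dominated convergence, $s^2E\Phi(R_1/s)\to0$ as $s\to0$. For $k\ge1$ choose $s_k$ with $s_k^2E\Phi(R_1/s_k)\le4^{-k}$, and set $\pi_k=2^ks_k^2$. Then $\rho$ is compactly supported, lies in $W^{1,1}$, and has $E\Phi(R)<\infty$.

The density $q^X$ equals $\rho_B*\mathcal G_\tau$ when $I=0$, and $\rho_B$ when $I=1$. So $\Delta(\tau)$ is the Jensen–Shannon divergence of these two pdfs. Its integrand is nonnegative, and equals $\frac12(\log2)\,\rho_B*\mathcal G_\tau$ on $y<0$. By (29),

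$$\Delta(s_k^2)/s_k^2\ge c_0\,2^{k-1}\log2\to+\infty.$$

### B. Unbounded source

Let $\Psi\ge1$ be nondecreasing with $\Psi(u)=o(\log u)$ at infinity. Put $N_0=1$. For $k\ge1$ choose integers $N_k\ge2N_{k-1}$, scales and weights with

$$\Psi(3N_k)\le4^{-k}\log N_k,\qquad s_k\le e^{-N_k^2},\qquad \pi_k=2^ks_k^2/\log N_k.$$

Draw $k$ with probability $\pi_k$. Given $k$, draw $Y\sim\varphi_k$ and $I$ uniform on the block $\{N_k+1,\dots,2N_k\}$, independently of each other and of $\xi,\xi'$. Set $X=I+\xi$ and $Z=I+\xi'$.

The pdf $\rho$ is a locally finite sum of smooth functions, and all its moments are finite. Also

$$E[R^2\Psi(|X|)]\le C\sum_k\pi_ks_k^{-2}\Psi(3N_k)<\infty.$$

The conditional pdf $\rho(a|y)$ is constant in $y$ on each piece, so (25) gives $0$. Formula (26) converges absolutely, and gives $\frac12\sum_k(\pi_k/N_k)\int\varphi_k''=0$ as well.

Under $P$ we always have $b_0(X-Z)=1$, so $Y_\tau$ has pdf $\rho_B*\mathcal G_\tau$. On the other hand, for $a$ within $\frac18$ of the $k$th block,

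$$q^a=\rho_B+\frac{\pi_k}{N_k}(\varphi_k*\mathcal G_\tau-\varphi_k).$$

Let $L=q^X(Y_\tau)/(\rho_B*\mathcal G_\tau)(Y_\tau)$, so that $\Delta(\tau)=E\log L$. The functions $\pi_k(\varphi_k*\mathcal G_\tau)/(\rho_B*\mathcal G_\tau)$ are nonnegative and sum to one. Therefore

$$EL-1\le\sum_k\pi_k\|\varphi_k*\mathcal G_\tau-\varphi_k\|_1\le C\tau\sum_k\pi_ks_k^{-2}\le C\tau.$$

We always have $\log L\le L-1$. When block $k$ is drawn and $Y_\tau<0$, we have $L\le1/N_k$, and so $\log L\le L-1-(\log N_k-1)$. By (29),

$$\Delta(s_k^2)/s_k^2\le C-c_0\,2^k(1-1/\log N_k)\to-\infty.$$

The two constructions prove the following.

**Theorem IV.1.** *Consider the system (28).*

*(a) For every nondecreasing $\Phi\ge0$ with $\Phi(u)=o(u^2)$, there is a compactly supported $\rho\in W^{1,1}$ with $E\Phi(R)<\infty$ for which (25) gives $0$, while the quotient in (3) has upper limit $+\infty$.*

*(b) For every nondecreasing $\Psi\ge1$ with $\Psi(u)=o(\log u)$, there is a $C^\infty$ pdf with all moments finite and $E[R^2\Psi(|X|)]<\infty$ for which (25) and (26) give $0$, while the quotient in (3) has lower limit $-\infty$.*

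## V. SUMMARY

For a system $d\mathbf x=F\,dt+b\,d\mathbf w$ satisfying (H1), the information flow from a subsystem $A$ to a subsystem $B$ exists whenever

$$E\big[(1+|\mathbf x|+|\nabla\log\rho|)^2\log(e+|X|)\big]<\infty.$$

It then equals, in nats per unit time,

$$T_{A\to B}=E\Big[\nabla_y\log\rho(X|Y)\cdot\frac1{\rho_B}\int\Big(F_Bf-\tfrac12\nabla_y\cdot(gf)\Big)dz\Big],$$

where $f$ is the pdf of the components outside $A$. One integration by parts, when it is allowed, gives the formula of [1]. The result needs neither compact support, nor positivity of the pdf, nor nondegeneracy of the noise.

The square on the score cannot be lowered, even under compact support. The logarithmic weight cannot be lowered, even for smooth pdfs with all moments finite. We do not claim that the moment requirement on $|\mathbf x|$ is optimal. Superlinear drifts and unbounded noise amplitudes are covered only when the trajectories stay bounded. These cases, jump noise, and the infinite-dimensional setting of [8] are natural next problems.

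## References

[1] X. S. Liang, The causal interaction between the subnetworks of a complex network, arXiv:2112.14160 (2021).

[2] X. S. Liang and R. Kleeman, Phys. Rev. Lett. **95**, 244101 (2005).

[3] X. S. Liang, Phys. Rev. E **78**, 031113 (2008).

[4] X. S. Liang, Phys. Rev. E **94**, 052201 (2016).

[5] A. J. Majda and J. Harlim, Proc. Natl. Acad. Sci. USA **104**, 9558 (2007).

[6] C. A. Pires, D. Docquier and S. Vannitsem, A general theory to estimate information transfer in nonlinear systems, Physica D **458**, 133988 (2024).

[7] K. Huang, X. S. Liang and A. Navarra, Koopman estimation of Liang–Kleeman information flow for nonlinear stochastic systems, arXiv:2612.24083 (2026).

[8] K. Huang and X. S. Liang, Information flow within infinite-dimensional systems, arXiv:2612.25895 (2026).

[9] Y. Yang and J. Cheng, Recovering causal information flow in partially observed dynamical systems, arXiv:2612.28613 (2026).

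[10] J. Fontbona and B. Jourdain, A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations, arXiv:1107.3300.

[11] I. Karatzas, W. Schachermayer and B. Tschiderer, Trajectorial Otto calculus, arXiv:1811.08686.

[12] L. Gavalakis and I. Kontoyiannis, Conditions for equality and stability in Shannon's and Tao's entropy power inequalities, arXiv:2509.14021.

[13] N. V. Krylov, *Controlled Diffusion Processes* (Springer, New York, 1980).

[14] S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).

[15] S. G. Bobkov and C. Houdré, Ann. Probab. **25**, 184 (1997).

[16] J. M. Horowitz and M. Esposito, Phys. Rev. X **4**, 031015 (2014).
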